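# Exact minimax risk for the invariant measure of systems conjugate to r-adic transformations

Claude

*Autonomous unpublished manuscript*

**Résumé**

On observe $n$ états successifs d'un système stationnaire conjugué à $x\mapsto rx \bmod 1$ par un difféomorphisme croissant arbitraire, $r$ étant connu. On obtient, uniformément en $r$, un équivalent du risque minimax de Cramér-von Mises pour la fonction de répartition invariante. On encadre aussi le risque minimax pour la masse d'une fenêtre, lorsque cette masse est majorée par un nombre $m\in[n^{-2/5},1/2]$. Le comptage de Parzen-Rosenblatt est alors asymptotiquement minimax si et seulement si $n/r\to0$.

**Abstract**

We observe $n$ successive states of a stationary system conjugate to $x\mapsto rx \bmod 1$, where $r$ is known and the conjugacy is an arbitrary increasing diffeomorphism. We prove that the minimax Cramér-von Mises risk for the invariant distribution function is equivalent, uniformly in $r\ge2$, to
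$$\frac1{6n}\Big(\frac{n/(2r)}{\sinh(n/(2r))}\Big)^2+\frac1{2n^2}.$$
The same hyperbolic factor governs the minimax risk for the mass of a window, when this mass is at most a given $m\in[n^{-2/5},1/2]$. For that problem, the visit frequency underlying the Parzen-Rosenblatt estimator is asymptotically minimax if and only if $n/r\to0$. The lower bounds hold for all estimators, and the upper bounds come from an explicit rank estimator.

**MOTS-CLÉS** : Risque minimax, Mesure invariante, Transformations r-adiques, Rangs, Descentes.

**KEYWORDS** : Minimax risk, Invariant measure, r-adic transformations, Ranks, Descents.

## 1 Introduction

The invariant measure of an ergodic transformation describes where a typical orbit spends its time, and it is usually estimated by counting visits. Counting treats the states as an unordered sample and ignores that each is the image of the previous one. Our aim is to measure what is lost in this way.

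Fix an open interval $I\subset\mathbb R$. For an integer $r\ge2$, let $S(u)=ru \bmod 1$. Let $\mathcal C_r$ be the class of maps $T=\phi^{-1}\circ S\circ\phi$, where $\phi:I\to(0,1)$ is an increasing $C^1$ diffeomorphism. The measure $\mu$ with distribution function $\phi$ and density $f=\phi'$ is $T$-invariant. We observe $X_t=T^tX_0$ for $0\le t\le n-1$, where $X_0$ has law $\mu$.

Lardjane [8] proved a mixing inequality by which the frequency of visits to an interval $W$ estimates $\mu(W)$ with quadratic error $O(\mu(W)/n)$, whatever $r$ and $\phi$ may be. This frequency, divided by the length of $W$, is the Parzen-Rosenblatt estimator. When $f$ and $f''$ are bounded, he deduced the i.i.d. rate $n^{-4/5}$, removing a logarithm from the rate of Bosq [3]. Kernel and wavelet estimators for wider classes of systems are studied in [7, 10, 12], again with independent sampling as the benchmark. Guerre and Maës [6] treat optimal estimation of the map itself.

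For an i.i.d. sample with a continuous distribution function, the minimax risk under the Cramér-von Mises loss $\int(\hat\phi-\phi)^2d\mu$ is $1/(6(n+2))$ (Aggarwal [1], Yu [13]). We have found no counterpart of this result for a chaotic orbit.

In this paper we obtain one. Set
$$\mathcal E(c)=\Big(\frac{c/2}{\sinh(c/2)}\Big)^2=\frac{c^2e^{-c}}{(1-e^{-c})^2},$$
which decreases from $1$ to $0$ on $(0,\infty)$. Theorem 4.1 states that the minimax risk on $\mathcal C_r$ is equivalent to
$$\frac{\mathcal E(n/r)}{6n}+\frac1{2n^2},$$
uniformly in $r$. Theorem 4.2 concerns a window of mass at most $m$, with $n^{-2/5}\le m\le1/2$. It shows that the bound $O(m/n)$ of [8] can be lowered to the order $m\,\mathcal E(n/r)/n+n^{-2}$ and no further. It also gives the exact constant when the first term dominates. As a by-product, the rate $n^{-4/5}$ for smooth densities is improved whenever $r=o(n)$.

Throughout, $r$ is known. The lower bounds concern the whole class $\mathcal C_r$, on which the mixing inequality of [8] holds. They are not claimed for subclasses with a fixed bound on $f''$.

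The factor $\mathcal E$ has a heuristic explanation. In the coordinate $\phi$, a gap $\Delta$ between neighbouring states is nearly exponential with mean $1/n$. The ranks of the successors of its endpoints nearly reveal the fractional part of $r\Delta$. The integer part stays hidden. It is nearly geometric, and it carries a fraction $\mathcal E(n/r)$ of the variance of $r\Delta$.

To make this rigorous, we describe the law of the orbit given its ranks. The coding by descents and compositions is the one used by Bayer and Diaconis [2] for riffle shuffles, where $S$ acts on independent points; see also [4]. Elizalde [5] determined which rank patterns an orbit can have, and showed that the pattern determines the digits when the number of symbols is minimal. Here we need the conditional law when the digits are not determined.

## 2 Preliminary results

Put $N=n-1$ and $U_t=\phi(X_t)=S^tU_0$, so that $U_0$ is uniform. We discard the null set of eventually periodic orbits. Let $Z_1<\dots<Z_N$ be the ordered values of $U_0,\dots,U_{N-1}$, and set $Z_0=0$, $Z_n=1$. For $1\le k\le n$, the $k$-th *gap* $(Z_{k-1},Z_k)$ has length $\Delta_k$ and midpoint $M_k$. A point $u$ has gap index $K(u)=1+\#\{t<N:U_t<u\}$.

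The *pattern* of a vector with distinct coordinates is the list of their ranks. The pattern $\Pi$ of $(U_0,\dots,U_N)$ is observable, since $\phi$ is increasing.

Let $\pi:\{0,\dots,N\}\to\{1,\dots,n\}$ be any pattern. List the times $0,\dots,N-1$ as $t_1,\dots,t_N$ by increasing rank, and put $J=\pi(N)$. Thus the last point lies in the $J$-th gap. For $1\le i\le n$, set $\delta_i=1$ if $2\le i\le N$ and $\pi(t_i+1)<\pi(t_{i-1}+1)$ (a *descent*), and $\delta_i=0$ otherwise. Define
$$q=r-1-\sum_i\delta_i,\qquad \Sigma_q=\Big\{g\in[0,\infty)^n:\sum_ig_i=q\Big\}.$$
For $g\in\Sigma_q$ and $y\in[0,1]$, define a *word* $(a_t)_{t<N}\in[0,r-1]^N$ and a vector $(u_t)_{t\le N}$ by
$$a_{t_i}=\sum_{j\le i}(\delta_j+g_j),\qquad u_N=y,\qquad u_t=\frac{a_t+u_{t+1}}r.\tag{1}$$
Put $z_i=u_{t_i}$, $z_0=0$ and $z_n=1$. Each $z_i$ is affine in $(g,y)$, with slope in $y$ between $0$ and $1/r$.

Let $y_-$ and $y_+$ be the solutions of $y=z_{J-1}$ and $y=z_J$. They lie in $[0,1]$ and are affine in $g$. Set $w(g)=y_+-y_-$, and write $z_i(g,\theta)$ for the value of $z_i$ at $y=y_-+\theta w(g)$, where $0\le\theta\le1$. In particular,
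$$w(g)=z_J(g,1)-z_{J-1}(g,0).\tag{2}$$

Call $(\pi,g)$ *admissible* if $g\in\Sigma_q\cap\mathbb Z^n$; such a $g$ is a *composition* of $q$. The digits $\lfloor rU_t\rfloor$ of the true orbit are nondecreasing along $t_1,\dots,t_N$ and increase strictly at each descent. They therefore form the word of a unique admissible pair $(\Pi,G)$.

**Lemma 2.1** *Let $\mathcal O$ be the set of $u\in[0,1]^n$ such that $u_s\le u_t$ whenever $\pi(s)<\pi(t)$.*

*(i) For $g\in\Sigma_q$ we have $w(g)\ge0$, and the vector (1) lies in $\mathcal O$ if and only if $y_-\le y\le y_+$. In that case*
$$g_k\le r(z_k-z_{k-1})\le g_k+1\quad(1\le k\le n),\qquad w(g)\le2(z_J-z_{J-1}).$$

*(ii) For each admissible pair, $\mathbb P(\Pi=\pi,G=g)=r^{-N}w(g)$. Moreover $Z_i=z_i(G,\Theta)$, where $\Theta$ is uniform on $[0,1]$ and independent of $(\Pi,G)$.*

*(iii) At most one admissible pair has a given word and a given value of $J$.*

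*(iv) For $g,g'\in\Sigma_q$, put $b_i=\sum_{j\le i}(g_j-g'_j)$. Then*
$$|z_i(g,\theta)-z_i(g',\theta)-b_i/r|\le2r^{-2}\max_j|b_j|.$$

**Proof.** (i) Fix $\vartheta\in[0,1]$. For $u\in\mathcal O$, set $u'_t=(a_t+u_{t+1})/r$ for $t<N$, define $z'_i$ accordingly, and set $u'_N=(1-\vartheta)z'_{J-1}+\vartheta z'_J$. With the conventions $u_{t_0+1}=0$ and $u_{t_n+1}=1$,
$$r(z'_k-z'_{k-1})-g_k=\delta_k+u_{t_k+1}-u_{t_{k-1}+1}\in[0,1].$$
So $u\mapsto u'$ maps $\mathcal O$ into itself, and it contracts the sup norm by $1/r$. Its fixed point has the form (1) and depends continuously on $\vartheta$. The last coordinate of this point is $y_-$ for $\vartheta=0$ and $y_+$ for $\vartheta=1$. Hence every $y$ between these values gives a point of $\mathcal O$.

Conversely, $u\in\mathcal O$ requires $z_{J-1}\le y\le z_J$, that is, $y_-\le y\le y_+$. Thus $w(g)\ge0$. The bounds on $z_k-z_{k-1}$ follow from the display. The last bound holds because $y-z_{J-1}\ge(y-y_-)/2$ and $z_J-y\ge(y_+-y)/2$.

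(ii) The first $N$ digits of $U_0$ form a uniform word, independent of the uniform variable $U_N$. Given the word, ties occur for only finitely many values of $U_N$. Now apply (i).

(iii) For an admissible pair, the couples $(a_{t_i},\pi(t_i+1))$ increase lexicographically with $i$. Thus two times $s,t<N$ are ordered by their digits if these differ, and like $s+1,t+1$ otherwise. It follows that $\pi$, and then $g$, is determined by the word and the set $\Lambda=\{t:\pi(t)<\pi(N)\}$.

Suppose two pairs share the word and $J$, but have sets $\Lambda\ne\Lambda'$. Both sets have $J-1$ elements, so there are $s\in\Lambda\setminus\Lambda'$ and $t\in\Lambda'\setminus\Lambda$. The solution $y_t$ of $u_t=y$ has the purely periodic base $r$ expansion with block $a_t\dots a_{N-1}$. Applying (i) to both pairs gives $y_s\le y_t$ and $y_t\le y_s$. The two periodic expansions therefore coincide, and their least period $\ell$ divides $N-s$ and $N-t$.

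By the lexicographic rule, the ranks $\pi(N),\pi(N-\ell),\pi(N-2\ell),\dots$ are monotone down to time $\min(s,t)$. So $s$ and $t$ are both in $\Lambda$ or both outside it, a contradiction.

(iv) Let $b=\max_j|b_j|$. The two words differ by at most $b$ in each letter. Each of $y_\pm$ is either a constant or a series $\sum_{k\ge1}\alpha_kr^{-k}$ whose coefficients are letters in fixed positions. So the two values of $y$ differ by at most $b/(r-1)$. By backward induction, the same holds for every $u_t$. One more use of (1) gives the claim. ■

We can now define our estimator. It replaces the hidden vector $G$ by $\bar g=(q/n,\dots,q/n)$. For the observed pattern, set
$$\hat Z_i=z_i(\bar g,\tfrac12),\qquad \hat M_k=\tfrac12(\hat Z_{k-1}+\hat Z_k),$$
$$\phi_n(x)=\hat M_k\quad\text{where }k=1+\#\{t<N:X_t<x\}.$$
The function $\phi_n$ is nondecreasing, and computing it takes one sort and $O(n)$ arithmetic operations. We write $D_k=M_k-\hat M_k$ and $D_0=0$.

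The next lemma reduces lower bounds to rank estimators. This use of Ramsey's theorem is familiar from decision tree complexity [9]. For i.i.d. samples, minimaxity of rank estimators is proved in [13].

**Lemma 2.2** *Let $V$ be a random vector in $(0,1)^d$ with uniform marginals and almost surely distinct coordinates. Let $H:\mathbb R^d\to[0,1]^{d'}$ be Borel, and let $\epsilon>0$. There exist a random increasing smooth diffeomorphism $\Psi:(0,1)\to\mathbb R$, independent of $V$, and a $[0,1]^{d'}$-valued function $H^*$ of the pattern of $V$, such that with probability at least $1-\epsilon$,*
$$\big\|\mathbb E[H(\Psi(V_1),\dots,\Psi(V_d))\mid V]-H^*\big\|_\infty\le\epsilon.$$

**Proof.** Let $\bar H(z)$ be the average of $H$ over $z+[0,1/2]^d$. This is a Lipschitz function of $z$. Colour each $d$-element subset of $\mathbb N$ by the values of $\bar H$ at its $d!$ orderings, rounded to precision $\epsilon/2$. There are finitely many colours, so Ramsey's theorem gives an infinite set $l_1<l_2<\cdots$ whose $d$-element subsets all have the same colour. This colour defines $H^*$.

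Choose disjoint compact intervals $C_1<\dots<C_k$ in $(0,1)$ such that, with probability at least $1-\epsilon$, the coordinates of $V$ lie in $d$ distinct intervals. Let $\eta_1,\dots,\eta_k$ be independent and uniform on $[0,1/2]$. For $\kappa>0$, put $\Psi(s)=l_i+\eta_i+\kappa s$ on $C_i$. Extend $\Psi$ to an increasing smooth diffeomorphism, measurably in $(\eta_i)$.

If $V_j\in C_{i_j}$ with distinct $i_j$, the conditional expectation equals $\bar H((l_{i_j}+\kappa V_j)_j)$. It remains to take $\kappa$ small. ■

## 3 Some inequalities

From now on, estimates hold as $n\to\infty$, uniformly in $r$ and in the other indices involved. We put
$$c=n/r,\qquad \tau^2=\mathcal E(c)/n\le1/n.$$
An event is *overwhelming* if its complement has mass $O(n^{-A})$ for every $A$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $\{|\xi|\le n^\epsilon\zeta\}$ is overwhelming for every $\epsilon>0$. Every variable that we integrate over an exceptional event is bounded by a fixed power of $n$, so such events contribute $O(n^{-A})$.

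We begin with the gaps. For fixed $r$, their exponential limit law is known (see [11]). We need moments and uniformity in $r$, so we give a proof.

**Lemma 3.1** *(i) We have $\sup_u\mathbb E\Delta_{K(u)}^2=O(n^{-2})$, and the event $\max_k\Delta_k<n^{-1}\log^2n$ is overwhelming.*

*(ii) $\sup_u|K(u)/n-u|\prec n^{-1/2}$.*

*(iii) $n^2\,\mathbb E\sum_k\Delta_k^3\to6$.*

**Proof.** Let $B\subset[0,1]$ be an interval of length $s$, and let $\lambda$ be Lebesgue measure. A point has at most $r^js+1$ preimages in $B$ under $S^j$. This gives $\lambda(B\cap S^{-j}B)\le s^2+sr^{-j}$, a form of Lemma 3.1 of [8]. Hence
$$\operatorname{Var}\sum_{t<\ell}\mathbb I_B(U_t)\le\ell s\Big(1-s+\frac2{r-1}\Big)\le3\ell s.\tag{3}$$
Call an interval *$k$-simple* if it is a union of $r$-adic cells of length $r^{-k}$. Visits to such an interval during blocks of times at mutual distance at least $k$ are independent.

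(i) Up to endpoints, $B$ contains a $k$-simple interval of length at least $s/2$, where $k=\lceil\log_2(4/s)\rceil$. By (3) and Chebyshev's inequality, a block of $\lceil12/s\rceil\ge k$ times misses it with probability at most $1/2$. Using alternate blocks, we get
$$\operatorname{miss}(B):=\mathbb P(U_t\notin B\text{ for all }t<N)\le2\cdot2^{-Ns/26}.\tag{4}$$
Apply this to the intervals on either side of $u$, and to a grid of mesh $(2n)^{-1}\log^2n$.

(ii) Take $k=\lceil\log_2n\rceil$ and approximate each $[0,j/n]$ from inside and outside by $k$-simple intervals. Split the times into residue classes modulo $k$, and apply Hoeffding's inequality in each class. The claim follows by monotonicity of $K$.

(iii) Since $\Delta^3=6\int_0^\Delta s(\Delta-s)\,ds$,
$$n^2\,\mathbb E\sum_k\Delta_k^3=6\int_0^nz\int_0^{1-z/n}\operatorname{miss}\big((u,u+z/n)\big)\,du\,dz.$$
By (4), it suffices to show that the inner integral tends to $e^{-z}$ for fixed $z$.

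Put $s=z/n$ and $B=(u,u+s)$. Take $b=\lfloor N/(\ell+k)\rfloor$ blocks of $\ell=\lfloor\sqrt n\rfloor$ times, separated by $k=\lceil2\log_2n\rceil$ times. Neglecting the other times and approximating $B$ by a $k$-simple interval gives
$$\operatorname{miss}(B)=(1-h(B))^b+o(1),$$
where $h(B)$ is the probability of a visit during one block. By Bonferroni's inequalities,
$$0\le\ell s-h(B)\le\ell\sum_{j=1}^{\ell}\lambda(B\cap S^{-j}B).$$
Each term of the sum has integral over $u$ at most $s\,\mathbb P(|U_j-U_0|\le s)\le2s^2$, because $U_j-U_0$ is uniform modulo one. So $b\int|\ell s-h(B)|\,du=O(n^{-1/2})$, while $(1-\ell s)^b\to e^{-z}$. ■

When there are few branches, the errors $D_k$ are negligible.

**Corollary 3.1** *If $r<n/\log^2n$, then $\tau^2=o(n^{-2})$ and $\sup_u\mathbb ED_{K(u)}^2=o(n^{-2})$.*

**Proof.** The first claim follows from $c>\log^2n$. On the overwhelming event of Lemma 3.1(i), all gaps are shorter than $1/r$. Lemma 2.1(i) then gives $G=\bar g=0$ and $w\le2n^{-1}\log^2n$. Consequently $|Z_i-\hat Z_i|\le w\,r^{-(N-t_i)}$, and $|D_{K(u)}|\le w$.

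We even have $|D_{K(u)}|\le w/n$, unless some $U_t$ with $N-t\le\log_2n$ lies within $n^{-1}\log^2n$ of $u$. That event has probability $O(n^{-1}\log^3n)$. The mean square is therefore $O(n^{-3}\log^7n)$. ■

**In the rest of this section we assume $r\ge n/\log^2n$.**

Let $Q$ be the measure that gives mass $1/(nr^N)$ to each admissible pair, with $\Theta$ uniform and independent. We write $Q(\xi)$ for the integral of $\xi$, and regard $Z_i,\Delta_k,D_k$ as functions of $(\Pi,G,\Theta)$. By Lemma 2.1(ii) and (iii),
$$d\mathbb P=n\,w(G)\,dQ,\qquad Q(1)\le1.$$
An event that is overwhelming for $Q$ is thus overwhelming for $\mathbb P$. Under $Q$ and given $\Pi$, the vector $G$ is a uniform composition of $q$. Define
$$\beta_i=\frac1r\sum_{j\le i}\Big(G_j-\frac qn\Big),\qquad \sigma^2=\frac{q(q+n)}{nr^2}.$$

**Lemma 3.2** *We have $Q(\sigma^2)=O(\tau^2)$, and $\sigma^2\prec\tau^2+n^{-2}$ under $Q$. Moreover $\mathbb E\sigma^2=(1+o(1))\tau^2$.*

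**Proof.** Arguing along subsequences, we may assume that $c\to0$ or that $c\ge c_0>0$. In the first case $r-n\le q\le r$ gives $\sigma^2=(1+O(c))/n$, and all claims follow. So assume $c\ge c_0$.

Fix $k\ge1$ and write $(q)_k=q(q-1)\cdots(q-k+1)$. The proportion of compositions with $g_1\ge k$ is
$$\rho_k=\binom{q-k+N}{N}\Big/\binom{q+N}{N}=\frac{(q)_k}{(q+N)_k}.$$
The condition $g_1\ge k$ means that the word avoids the digits $0,\dots,k-1$. Hence
$$\gamma_k:=\mathbb P(G_1\ge k)=(1-k/r)^N=(1+o(1))e^{-kc}.$$
For the same reason, Lemma 2.1(iii) gives
$$Q(\rho_k)\le\gamma_k,\qquad Q(\rho_k\mathbb I_{J=1})\le\gamma_k/n.\tag{5}$$

The compositions have barycentre $\bar g$. When $q\ge k$, those with $g_1\ge k$ have barycentre $g'=\bar g+(k,0,\dots,0)-(k/n,\dots,k/n)$. Since $w$ is affine,
$$\mathbb E\rho_k=Q(nw(\bar g)\rho_k),\qquad \gamma_k=Q(nw(g')\rho_k).$$
By (2) and Lemma 2.1(iv),
$$n|w(g')-w(\bar g)|\le\frac{nk}r\mathbb I_{J=1}+\frac kr+\frac{4nk}{r^2}.$$
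Together with (5), this yields
$$\mathbb E\rho_k=(1+o(1))e^{-kc}.\tag{6}$$

As $q\le n/c_0$, the variable $\rho_1$ stays away from $1$. Also
$$\sigma^2=(1+O(n^{-1}))\,\frac{c^2}n\,\frac{\rho_1}{(1-\rho_1)^2}.$$
The first claim now follows from (5). Next, (5) gives $Q((q)_k)=O((ne^{-c})^k)$ for each $k$. By Markov's inequality $q\prec ne^{-c}+1$, which proves the second claim because $c\le\log^2n$.

Finally $\rho_1^2\le\rho_2+\rho_1/N$. So (6) shows that $\mathbb E\rho_1-e^{-c}$ and $\mathbb E(\rho_1-e^{-c})^2$ are both $o(e^{-c})$. A second order Taylor expansion of $\rho/(1-\rho)^2$ at $e^{-c}$ gives the last claim. ■

**Lemma 3.3** *Let $0\le i<j\le n$ and $p=(j-i)/n$. Under $Q$,*
$$Q\big((\beta_j-\beta_i)^2\big)=O(p\tau^2),\qquad \beta_j-\beta_i\prec\tau\sqrt p+n^{-1}.\tag{7}$$
*Moreover $n\Delta_k\prec1$, $nw(G)\prec1$, and*
$$\sup_{k,\theta}|z_k(G,\theta)-\hat Z_k-\beta_k|\prec n^{-3/2}.\tag{8}$$

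**Proof.** For (7) we may assume $p<1$. Given $\Pi$, the sum $G_{i+1}+\dots+G_j$ is binomial with parameters $(q,\xi)$, where $\xi$ has law $\mathrm{Beta}(j-i,n-j+i)$. Its mean is $pq$ and its variance is
$$p(1-p)\,\frac{q(q+n)}{n+1}.\tag{9}$$
With Lemma 3.2, this proves the first bound.

Write $\xi$ as a ratio of sums of exponential variables. Bernstein's inequality gives $\xi-p\prec\sqrt{p/n}$, and hence $\xi\prec p$. It also shows that the binomial variable differs from $q\xi$ by $O_\prec(\sqrt{q\xi}+1)$. Therefore $\beta_j-\beta_i\prec\sigma\sqrt p+1/r$, and Lemma 3.2 completes (7).

In particular, $\max_k|\beta_k|\prec n^{-1/2}$ and $\max_kG_k/r\prec1/n$. Lemma 2.1(i) then bounds $\Delta_k$, $w(G)$ and $w(\bar g)$ by $O_\prec(1/n)$. For (8), use Lemma 2.1(iv) and $|z_k(\bar g,\theta)-\hat Z_k|\le w(\bar g)/r$. ■

We can now compute the error of our estimator and show that no function of the pattern reduces it appreciably. The weights below are needed because a random point falls in a gap with probability equal to its length.

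**Theorem 3.1** *Assume $r\ge n/\log^2n$. Let $0\le i<j\le n$, $p=(j-i)/n$ and $Y=D_j-D_i$. Let*
$$\omega=\chi(\Pi)\prod_{k\in F}n\Delta_k,$$
*where $\chi$ is an indicator function and $F\subset\{1,\dots,n\}$ has at most two elements. Then both $\mathbb E[\omega Y^2]$ and $\inf_H\mathbb E[\omega(Y-H(\Pi))^2]$ are equal to*
$$p(1-p)\,\mathbb E[\omega\sigma^2]+O\big(n^{-1/3}(p\tau^2+n^{-2})+n^{-2/3}\tau^2\big).$$

**Proof.** Let $F'=(F\cup\{i,j,J\})\setminus\{0\}$, a set with at most five elements. Let $\mathcal F$ be generated by $\Pi$ and $(G_k)_{k\in F'}$. Conditional moments are taken under $Q$.

By (8) and (2),
$$\Delta_k=\hat Z_k-\hat Z_{k-1}+\frac{G_k-q/n}r+O_\prec(n^{-3/2}),\qquad w(G)=\Delta_J+O_\prec(n^{-3/2}).$$
In $\tilde\omega=nw(G)\,\omega$, replace $w(G)$ and each $\Delta_k$ by the positive parts of these approximations. We obtain an $\mathcal F$-measurable $\omega^*\ge0$ such that
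$$\omega^*\prec1,\qquad \tilde\omega-\omega^*\prec n^{-1/2}.$$
Again by (8), $Y=Y^*+O_\prec(n^{-3/2})$, where
$$Y^*=\tfrac12(\beta_j+\beta_{j-1}-\beta_i-\beta_{i-1}),\qquad\beta_{-1}=0.$$
By (7), both $Y$ and $Y^*$ are $O_\prec(s)$, with $s=\tau\sqrt p+n^{-1}$.

Truncating $H$ at $\pm n^{0.01}s$ increases the risk by at most $O(n^{-A})$. So we consider only $|H|\le n^{0.01}s$, which includes $H=0$. Since $n^{-3/2}\le n^{-1/2}s$, we have, uniformly in such $H$,
$$\begin{aligned}\mathbb E[\omega(Y-H)^2]&=Q\big(\omega^*(Y^*-H)^2\big)+O(n^{-1/3}s^2)\\&=Q\big(\omega^*\operatorname{Var}(Y^*\mid\mathcal F)\big)+Q\big(\omega^*(\mathbb E_Q[Y^*\mid\mathcal F]-H)^2\big)+O(n^{-1/3}s^2).\end{aligned}$$

Given $\mathcal F$, the remaining $n'=n-|F'|$ coordinates of $G$ form a uniform composition of $q'=q-\Gamma$, where $\Gamma=\sum_{k\in F'}G_k$. Now $rY^*$ is a combination of the variables $G_k-q/n$, which sum to zero. Its coefficients lie in $[0,1]$, and they are $0$ or $1$ outside $F'$. Therefore
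$$|\mathbb E_Q[Y^*\mid\mathcal F]|\le\frac1r\sum_{k\in F'}|G_k-q/n|.$$
By (9) and Lemma 3.2, the square of the right side has $Q$-integral $O(\tau^2/n)$. So the second term in the decomposition lies within the stated error when $H=0$. It is nonnegative for every $H$.

For the first term, (9) gives, with some $p'=p+O(1/n)$,
$$\operatorname{Var}(Y^*\mid\mathcal F)=p'(1-p')\frac{q'(q'+n')}{(n'+1)r^2}=p(1-p)\sigma^2+O\Big(\frac{\sigma^2}n+\frac{\Gamma(q+n)}{nr^2}\Big).$$
Since $\mathbb E_Q[\Gamma\mid\Pi]\le5q/n$, the remainder has $Q$-integral $O(\tau^2/n)$. After multiplication by $\omega^*\prec1$, it lies within the stated error. Finally, Lemma 3.2 gives
$$Q(\omega^*\sigma^2)=\mathbb E[\omega\sigma^2]+O\big(n^{-1/3}(\tau^2+n^{-2})\big).\qquad■$$

## 4 Invariant measure and density estimation

Estimators are arbitrary Borel functions of the observations and may depend on $r$. We start with the distribution function.

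**Theorem 4.1** *As $n\to\infty$, uniformly in $r\ge2$,*
$$\inf_{\hat\phi}\sup_{T\in\mathcal C_r}\mathbb E\int_I(\hat\phi-\phi)^2d\mu=(1+o(1))\Big(\frac{\mathcal E(n/r)}{6n}+\frac1{2n^2}\Big).$$
*The risk of $\phi_n$ is the same for all $T\in\mathcal C_r$ and has this asymptotic value.*

**Proof.** Integrating over each gap, we find that the risk of $\phi_n$ is
$$\frac1{12}\mathbb E\sum_k\Delta_k^3+\sum_k\mathbb E[\Delta_kD_k^2].\tag{10}$$

For the lower bound, a fixed change of variable reduces us to $I=\mathbb R$, and we may assume $0\le\hat\phi\le1$. Let $V$ be uniform and independent of $U_0$, and put $\psi=\phi^{-1}$. The risk of $\hat\phi$ has the form
$$\mathbb E\big(H(\psi(U_0),\dots,\psi(U_N),\psi(V))-V\big)^2.$$
Take $\psi=\Psi$ from Lemma 2.2, apply Jensen's inequality to the average over $\Psi$, and let $\epsilon\to0$. The minimax risk is then at least the least quadratic error in predicting $V$ from the pattern of $(U_0,\dots,U_N,V)$.

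When $K(V)\ne J$, this pattern is a function of $(\Pi,K(V))$. So the minimax risk is at least
$$\frac1{12}\mathbb E\sum_{k\ne J}\Delta_k^3+\sum_k\inf_H\mathbb E\big[\mathbb I_{J\ne k}\,\Delta_k(D_k-H(\Pi))^2\big].\tag{11}$$

By Lemma 3.1, the first terms of (10) and (11) both equal $(1+o(1))/(2n^2)$. If $r<n/\log^2n$, the second terms are at most $\int_0^1\mathbb ED_{K(u)}^2\,du$, and Corollary 3.1 ends the proof.

Otherwise, apply Theorem 3.1 with $i=0$, $j=k$ and $F=\{k\}$. The second terms become
$$\mathbb E\Big[\sigma^2\sum_k\chi_k\Delta_k\frac kn\Big(1-\frac kn\Big)\Big]+o(\tau^2+n^{-2}),$$
with $\chi_k=1$ in (10) and $\chi_k=\mathbb I_{J\ne k}$ in (11). In both cases the inner sum is $\int_0^1u(1-u)\,du+O_\prec(n^{-1/2})$, by Lemma 3.1. Lemma 3.2 now gives the value $\tau^2/6+o(\tau^2+n^{-2})$. ■

We turn to the quantity estimated by the Parzen-Rosenblatt count. Let $W=[x_-,x_+]\subset I$ with $x_-<x_+$, and put
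$$R_W(n,r,m)=\inf_{\hat\mu}\ \sup_{T\in\mathcal C_r:\ \mu(W)\le m}\mathbb E(\hat\mu-\mu(W))^2.$$

**Theorem 4.2** *Let $\nu=m(1-m)\,\mathcal E(n/r)/n$. There is an absolute constant $C$ such that, for large $n$ and uniformly in $W$, $r\ge2$ and $n^{-2/5}\le m\le1/2$,*
$$(1-o(1))\,\nu+\frac1{40n^2}\le R_W(n,r,m)\le(1+o(1))\Big(\sqrt\nu+\frac Cn\Big)^2.$$
*The upper bound holds for the estimator $\mu_n(W)=\phi_n(x_+)-\phi_n(x_-)$.*

**Proof.** Write $u=\phi(x_-)$ and $v=\phi(x_+)$.

*Upper bound.* By Lemma 3.1(i), $\mu(W)-\mu_n(W)$ differs from $D_{K(v)}-D_{K(u)}$ by $O(1/n)$ in $L^2$. If $r<n/\log^2n$, we conclude by Corollary 3.1.

Otherwise, put $i=\lceil nu\rceil$ and $j=\lceil nv\rceil$. By Lemma 3.1(ii) and (8),
$$|D_{K(u)}-D_i|\le2\max_{|k-i|\le n^{0.55}}|\beta_k-\beta_i|+O_\prec(n^{-3/2}).$$
Split each increment into $O(\log n)$ dyadic blocks and use the Cauchy-Schwarz inequality, as in the Rademacher-Menshov argument. By (7), the square of the maximum has $Q$-integral $O(n^{-0.45}\tau^2\log^2n)$. Since $d\mathbb P/dQ\prec1$ and $m\ge n^{-2/5}$,
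$$\mathbb E(D_{K(u)}-D_i)^2=o(\nu+n^{-2}).$$
The same holds for $v$ and $j$. Finally $(j-i)/n\le m+1/n$. So Theorem 3.1 with $\omega=1$ and Lemma 3.2 give
$$\mathbb E(D_j-D_i)^2\le(1+o(1))\nu+o(n^{-2}).$$

*Reduction to ranks.* Put $\zeta=n^{-0.42}=o(m)$. Draw $(u,v)$, independently of $U_0$, uniformly from
$$\Omega=\{(u,v):0<u<v<1,\ m-\zeta\le v-u\le m\}.$$
The area $|\Omega|$ lies between $\zeta/2$ and $\zeta$.

Let $\iota_1,\iota_2,\iota_3$ be increasing diffeomorphisms from $\mathbb R$ onto the three components of $I\setminus\{x_-,x_+\}$, from left to right. Given an estimator $0\le\hat\mu\le1$, apply Lemma 2.2 to $(U_0,\dots,U_N)$ and to the $3^n$ functions
$$H_\alpha(y)=\hat\mu\big(\iota_{\alpha_0}(y_0),\dots,\iota_{\alpha_N}(y_N)\big),\qquad\alpha\in\{1,2,3\}^n.$$

For each $(u,v,\Psi)$, there is an increasing diffeomorphism $\psi:(0,1)\to I$ with $\psi(u)=x_-$ and $\psi(v)=x_+$. We can choose it to agree with $\iota_1\circ\Psi$, $\iota_2\circ\Psi$, $\iota_3\circ\Psi$ on $(0,u)$, $(u,v)$, $(v,1)$ respectively, except within $\epsilon$ of $u$ and $v$. The system with $\phi=\psi^{-1}$ has $\mu(W)=v-u\le m$.

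Outside an event of probability at most $4n\epsilon$, the estimate for this system is $H_\alpha(\Psi(U_0),\dots,\Psi(U_N))$. Here $\alpha$ is determined by the pattern of $(U_0,\dots,U_N,u,v)$. Average over $(u,v,\Psi)$, use Jensen's inequality in $\Psi$, and let $\epsilon\to0$. We find that $R_W$ is at least the least quadratic error in predicting $v-u$ from that pattern.

*Lower bound.* Let $\mathcal K$ be the set of pairs $1\le i<j\le n$ such that
$$m-\zeta+n^{-0.45}\le(j-i)/n\le m-n^{-0.45},$$
and put $\chi_{ij}=\mathbb I_{J\notin\{i,j\}}$. Consider the products of the $i$-th and $j$-th gaps, for $(i,j)\in\mathcal K$ with $\chi_{ij}=1$. By Lemma 3.1, on an overwhelming event these rectangles lie in $\Omega$ and cover a fraction $1-o(1)$ of it. On each rectangle the pattern is a function of $(\Pi,i,j)$. Integrating over them gives $R_W\ge R_1+R_2-o(n^{-2})$, where
$$R_1=\frac1{|\Omega|}\sum_{\mathcal K}\inf_H\mathbb E\big[\chi_{ij}\Delta_i\Delta_j(D_j-D_i-H(\Pi))^2\big],$$
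$$R_2=\frac1{12|\Omega|}\,\mathbb E\sum_{\mathcal K}\chi_{ij}\Delta_i\Delta_j(\Delta_i^2+\Delta_j^2).$$

On the same event, for each $i\le n/3$, the gaps $j\ne J$ with $(i,j)\in\mathcal K$ have total length $(1+o(1))\zeta$. Hölder's inequality gives
$$\sum_{i\le n/3,\ i\ne J}\Delta_i^3\ge\frac{(1/3-o(1))^3}{(n/3)^2}.$$
Thus $R_2\ge(1/36-o(1))n^{-2}$. This suffices if $r<n/\log^2n$, since then $\nu=o(n^{-2})$.

Otherwise, apply Theorem 3.1 with $F=\{i,j\}$. On $\mathcal K$ we have $p(1-p)=(1+o(1))m(1-m)$, and $|\mathcal K|=O(n^2|\Omega|)$. Hence
$$R_1=(1+o(1))\,m(1-m)\,\mathbb E\Big[\frac{\sigma^2}{|\Omega|}\sum_{\mathcal K}\chi_{ij}\Delta_i\Delta_j\Big]+o(\nu+n^{-2}).$$
By the covering property and Lemma 3.2, $R_1=(1+o(1))\nu+o(n^{-2})$. ■

**Corollary 4.1** *Let $r=r_n$.*

*(i) Let $n^{-2/5}\le m_n\le1/2$. The frequency of visits to $W$ is asymptotically minimax for the problem of Theorem 4.2 if and only if $n/r_n\to0$.*

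*(ii) Suppose that $f$ is twice differentiable, with $f\le L$ and $|f''|\le L$, on a fixed neighbourhood of $x\in I$. Put $h=\max\{(\mathcal E(n/r)/n)^{1/5},n^{-1/3}\}$ and $\hat f_n(x)=h^{-1}\mu_n([x-h/2,x+h/2])$. Then, uniformly over such systems,*
$$\mathbb E(\hat f_n(x)-f(x))^2=O\big((\mathcal E(n/r)/n)^{4/5}+n^{-4/3}\big).$$
*This is $o(n^{-4/5})$ whenever $r_n=o(n)$.*

**Proof.** (i) By (3), the maximal risk of the frequency is at most $\big(m(1-m)+2m/(r-1)\big)/n$. For $B=[0,m]$, counting branch by branch gives $\lambda(B\cap S^{-j}B)\ge m^2$. Letting $\phi(W)$ tend to $[0,m]$, we see that the maximal risk is at least $m(1-m)/n$. Compare these bounds with Theorem 4.2, using $nm\to\infty$.

(ii) The ratio $\mu([x-h/2,x+h/2])/h$ differs from $f(x)$ by at most $Lh^2/24$. Theorem 4.2 with $m=Lh$ then bounds the risk by
$$O\Big(h^4+\frac{\mathcal E(n/r)}{nh}+\frac1{n^2h^2}\Big)=O(h^4).\qquad■$$

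We do not claim that the rate in (ii) is optimal under its smoothness assumption. The conjugacies built in Lemma 2.2 are smooth, but their derivatives obey no uniform bound.

In deterministic terms, each risk above is an average over the initial state, and the results say how long a system with $r$ branches must be watched before its determinism helps. While $n$ is small compared with $r$, no method improves on counting to first order, in the worst case over $\mathcal C_r$. When $n/r$ tends to $1$, $5$ or $10$, the best method retains about $92\%$, $17\%$ or $0.45\%$ of the i.i.d. risk.

The two terms of Theorem 4.1 balance at $n/r=\log n+2\log\log n+O(1)$. Beyond that range the risk is equivalent to $1/(2n^2)$, and it comes from the unobserved gaps between the states.
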